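# Near-Tight Clique-Size Bounds for Exact Cycle Removal in Deterministic Bayesian Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian knowledge bases (BKBs) admit causal cycles, while clustering algorithms are designed for Bayes networks. We determine, up to polylogarithmic factors, the worst-case clique size of a Bayes network that simulates a BKB with random inputs and deterministic rules. The simulation must be exact, keep the inputs as roots, and use no additional evidence. For BKBs with $N$ nodes and clique size $k$, where $k$ is at least a fixed power of $\log N$, the answer is $\sqrt{kN}$. We also give the answer for each connected graph of bounded degree. For BKBs laid out on that graph with a suitable polylogarithmic load, it is the graph's *integrity*. The lower bounds are unconditional, and allow any number of hidden variables with arbitrary probability tables.

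## 1 INTRODUCTION

Shimony, Domshlak and Santos [1] extended the cost-sharing heuristic from acyclic proof graphs to BKBs, whose rules may form cycles. Part of their case for heuristic search was that clustering seemed out of reach. They saw no evident way to apply it, and expected large strongly connected components to produce large cliques. A natural way to improve on their approach is therefore to compile the cycles away, and to cluster the resulting Bayes network. We ask how small its cliques can be made.

Several such translations are known. Amarilli et al. [2] turn a cyclic circuit of treewidth $k$ into an acyclic one of treewidth $2^{k^{O(1)}}$. Eiter, Hecher and Kiesel [3] unfold logic programs, with an increase in treewidth that depends on their cyclic structure. If one may guess an order of derivation and constrain it to be correct, treewidth $O(k\log k)$ suffices for satisfiability, and this is optimal under the exponential time hypothesis [4]. Such an encoding no longer computes effects from causes, however. For gate counts, constant-factor savings from cycles appear in [5, 6]. We know of no published lower bound that approaches the cost of the causal translations.

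Here we show that the governing parameter is the *integrity* [7] of a graph,

$$\iota(\Gamma)=\min_{Z\subseteq V(\Gamma)}\big(|Z|+\text{the size of the largest component of }\Gamma-Z\big).$$

A deterministic BKB can be simulated with cliques not much larger than the integrity of its graph. Conversely, on *every* connected graph $\Gamma$ of bounded degree we can place polylogarithmically many rules per vertex so that every exact simulation needs cliques of nearly $\iota(\Gamma)$ variables. A path on $N$ vertices already has integrity $\Theta(\sqrt N)$. Thus a BKB with polylogarithmic cliques can force cluster tables with $2^{\sqrt N/\mathrm{polylog}\,N}$ entries.

The reason is that an acyclic network must fix its order of communication in advance, whereas cyclic rules can follow the data. Turning this into a tight bound raises two problems. First, we need orders of evaluation that are hard to anticipate, yet cross each edge only a few times. We obtain them from a random walk, analyzed by the energy method of [8, 9]. Second, the network may regroup and encode the inputs arbitrarily. We handle this with an adversary for pointer chasing [10] that uses density restoration [11], a combination also used in [12].

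Section 2 gives the definitions, and Section 3 the upper bound. Section 4 constructs the hard BKB, and Section 5 proves the lower bound and the $\sqrt{kN}$ law. Section 6 places the construction on an arbitrary graph.

## 2 KNOWLEDGE BASES AND THEIR SIMULATIONS

Consider two inputs $X,Y$ and two further variables $A,B$. When $X=0$, $A$ is determined by $Y$, and $B$ by $A$. When $X=1$, $B$ is determined by $Y$, and $A$ by $B$. The rules are cyclic, although no single situation is. We can remove the cycle by evaluating $A$, then $B$, then a second copy of $A$. With many variables, many orders must be provided for, and the copies tie distant parts of the network together.

As in [1], an *I-node* is a value of a variable. An *S-node* has a set of I-nodes as its *tail* and one I-node as its *head*. Two S-nodes with the same head must have tails that disagree on some variable, and a tail may not contain another value of the head's variable. An *input* is a binary variable whose values are supported only by S-nodes with empty tails, which give its prior. We call all other S-nodes *rules*.

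**Definition 1** *The* closure *of an assignment $x$ to the inputs is the least set of I-nodes that contains those selected by $x$, and contains the head of a rule whenever it contains the tail. A BKB is* deterministic *if its rules have probability 1 and no closure contains two values of one variable. Given an evidence I-node $e$, put $f(x)=1$ if $e$ is in the closure of $x$, and $f(x)=0$ otherwise.*

Thus $f(x)=1$ exactly when $e$ has an inference that agrees with $x$.

The *clique size* of a graph is its treewidth plus one, that is, the size of the largest bag in a best tree decomposition. For a Bayes network we use the moral graph, in which each variable and its parents form a clique. For a BKB we use the *interaction graph*, which joins two I-nodes if they occur in a common rule or are the two values of an input.

**Definition 2** *A* simulation *of a deterministic BKB $K$ is a Bayes network over binary variables, having the inputs among its roots, and having a variable $E$ with $P(E=1\mid x)=f(x)$ for all $x$. We write $\kappa(K)$ for the least clique size of a simulation.*

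Larger domains can be encoded in binary. Our lower bounds then apply, within a factor of two, to the logarithm of the size of the largest cluster table.

**Definition 3** *A* layout *of $K$ on a graph $\Gamma$ places each variable at a vertex, so that every variable in the tail of a rule is at the vertex of the head or at a neighbor. Its* load *is the maximum, over vertices, of the number of I-nodes there plus the number of S-nodes supporting them.*

Throughout, logarithms are binary, $N$ is sufficiently large, and $\lambda=\lceil\log N\rceil$.

## 3 REMOVING THE CYCLES

We begin with a standard way of splitting a tree decomposition, which serves both the upper and the lower bound.

**Lemma 1** *Consider a tree decomposition with bags of size at most $\omega$, a set of $n$ marked vertices, and an integer $P\ge1$. After duplicating bags, we can cut the tree into connected parts, and assign each marked vertex to a part in which it occurs, so that each part is assigned at most $P$ vertices and at most $2\omega n/P$ vertices occur in more than one part.*

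Proof: Duplicate bags so that the tree is rooted and binary, and each marked vertex is assigned to a bag of its own. Repeatedly cut off a lowest subtree with at least $P/2$ marks. Such a subtree has at most $P$ marks. There are at most $2n/P$ cuts, and at most $\omega$ vertices occur on both sides of each. $\square$

**Theorem 1** *If the interaction graph of a deterministic BKB $K$ has integrity $s$, then $K$ has a simulation of polynomial size, in-degree at most two, and clique size $O(s\log 2s)$.*

Proof: Take a set attaining the integrity, and add $e$ to obtain a set $Z$. Let $C_1,\dots,C_m$ be the remaining components, using one empty component if there are none. Each rule lies within some $Z\cup C_c$.

We discover the closure on $Z$ in $|Z|$ rounds. Round $i$ has registers $y_{i,0},\dots,y_{i,m}$, each either blank or naming a node of $Z$. Let $Y_i$ consist of the selected input nodes in $Z$ and the nodes named by $y_{1,m},\dots,y_{i-1,m}$.

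The register $y_{i,0}$ is blank. If $y_{i,c-1}$ is not blank, then $y_{i,c}$ copies it. Otherwise we close $Y_i$ and the selected input nodes of $C_c$ under the rules within $Z\cup C_c$. Then $y_{i,c}$ names the first node of $Z\setminus Y_i$ so obtained, if there is one.

Only nodes of the true closure are ever named. If a round ends blank, the union of its local closures is closed under all rules, so $Y_i$ is the true closure on $Z$. Otherwise $Y_i$ grows. Hence $f(x)=1$ exactly when $e\in Y_{|Z|+1}$.

Form a path of $m$ bags. Bag $c$ holds the inputs having a value in $Z\cup C_c$, and the registers $y_{i,c-1},y_{i,c},y_{i,m}$ for all $i$. These are $O(s\log 2s)$ bits. Each $y_{i,c}$ is computed from this bag by repeated sweeps through the rules. This is a straight-line program of polynomial length with $O(s)$ bits of memory. Attach to bag $c$ a path with one bag per instruction, holding bag $c$, the current memory, and the new gate. The final test is treated in the same way. $\square$

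## 4 A HARD KNOWLEDGE BASE

### 4.1 PROCESS NETWORKS

It is convenient to describe the BKB as a network of sequential processes in the sense of Kahn [13]. The processes are the vertices of a graph of bounded degree. Each runs a deterministic program of size $\mathrm{poly}(\lambda)$, and is stopped after $L=\mathrm{poly}(\lambda)$ steps. A process can inspect its own input bits, append a bit to its queue toward a neighbor, or wait for the next bit from one specified neighbor. One process may send an answer bit on an extra channel.

**Lemma 2** *Such a network has a deterministic BKB, laid out on the same graph with load $\mathrm{poly}(\lambda)$, such that $f(x)$ equals the answer whenever an answer is produced on $x$.*

Proof: We define each non-input variable by a decision tree over other variables. A leaf labeled with a value gives a rule, whose tail is the path to that leaf. Two rules for one variable disagree where their paths fork, so the conditions on a BKB hold. The closures are consistent, since two values of a variable can be derived only after two values of another variable have been derived.

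For each process and each $s\le L$, introduce variables for its configuration after $s$ steps. The configuration includes all bits sent and the number of bits received from each neighbor. For each channel and each $i\le L$, introduce a variable for the $i$th bit sent. Its tree inspects the sender's configurations in order, until it finds one flagging that the bit has been sent, and then copies the bit.

Each step also has a variable for the bit received. Its tree inspects the preceding configuration, and copies the appropriate channel variable if the process is waiting. Otherwise it returns 0. The next configuration is computed from this bit, the preceding configuration and the local inputs by an ordinary circuit, each gate being a small decision tree.

By induction on the execution, the closure contains every configuration reached and every bit sent. Let $e$ be the value 1 of the answer variable. If the answer is 0, consistency excludes $e$. $\square$

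### 4.2 THE CHASE

Let $q=2^h$, $r=2^d$ and $\beta$ be powers of two. Put $B=r\beta$, and assume $B\ge2$ and $qB\le N$. There are $q$ *tables*, numbered from 0. Each has $r$ *banks* of $\beta$ *cells*. An *address* in a table consists of a bank name and an offset. Each cell holds $b=2+\log B$ input bits, which specify an operation and an address $a$.

A token with an $h$-bit register, initially zero, starts at the first cell of table 0. It reads its cell and performs one of four operations:

- *Push 0* or *push 1*: shift that bit into the register, and go to address $a$ of the same table.
- *Jump*: go to address $a$ of the table named by the register.
- *Halt*: answer with the first bit of $a$.

We implement this chase by a process network. The use of routing networks to give cyclic circuits random access is known [14].

Each table has a *port*, and the ports form a path, the *spine*, in numerical order. From each port hangs a path of $r$ *readers*. The token travels on the resulting tree, so each process knows from which neighbor it will next arrive. A reader performs at most $Q=\lambda^6$ reads, and each read is performed by the first reader of the table that is not yet exhausted. On halting, the token carries the answer to port 0.

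Readers reach the banks through a butterfly. At level $j=0,\dots,d$ there is a process $(J,\pi)$ for each aligned block $J$ of $2^j$ readers and each $j$-bit string $\pi$. Level 0 consists of the readers themselves. Process $(J,\pi)$ carries the requests from readers in $J$ to banks whose names begin with $\pi$. It forwards a request to the next level, waits for the reply, and returns it. From level $d$, a request passes along the cells of its bank, which form a path of processes.

An exhausted reader sends an end marker to its successors in the butterfly. A process at a positive level serves the predecessor for the earlier half of $J$ until it receives an end marker. It then does the same for the later half, and finally sends end markers to its own successors in the butterfly. Since readers are exhausted in order, every request is served.

Choose $L$ so that every process can handle $\lambda^7$ tokens, requests, replies and markers. Let $K(q,r,\beta)$ be the BKB given by Lemma 2.

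## 5 THE LOWER BOUND

**Theorem 2** $\kappa(K(q,r,\beta))>\min(B,qr)/\lambda^{10}$.

Suppose that some simulation has clique size $\omega\le\min(B,qr)/\lambda^{10}$. In particular $B\ge\lambda^{10}$. Put

$$P=\lfloor B/\lambda^3\rfloor,\qquad R=\min(r,\lfloor B/\lambda^6\rfloor).$$

We will find two inputs with different answers on which the simulation agrees.

### 5.1 FROM NETWORKS TO PROTOCOLS

For each non-input variable and each assignment to its parents, select a value of positive probability. This gives a deterministic circuit on the same graph. Its evaluation on $x$ has positive probability given $x$, so it computes $f$.

Apply Lemma 1 with the $qBb$ inputs marked. Call each part a *player*, who *owns* the inputs assigned to it. Assign every other variable to a part with a bag containing that variable and its parents.

In topological order, the players announce $E$ and all variables that occur in more than one part. Each is announced by the player to whom it is assigned. That player can compute it, because each parent either has been announced or is assigned to the same player.

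We obtain a protocol in which each player owns at most $P$ bits, and the number of one-bit messages is

$$T\le 3\omega qBb/P=O(qB/\lambda^6).\qquad(1)$$

The messages determine $f(x)$, and *the sequence of speakers does not depend on $x$*.

### 5.2 A WALK THAT IS HARD TO FOLLOW

Consider a *walker* that starts at a uniformly random table. In one step it chooses a level $j$, with probability $p_j=2^{-j}$ for $1\le j\le h$ and $p_0=2^{-h}$. It then goes to a uniformly random table in its current aligned block of $2^j$ tables. We say that the step *covers* all tables of this block.

**Lemma 3** *With probability at least $7/8$, no table is covered by more than $\lambda^4$ of the first $q$ steps.*

Proof: Fix a table $z$ and any starting point. Let $M_s$ be the highest level in the first $s$ steps, with $M_0=0$. Given the levels, the position after $s$ steps is uniform on a block of size $2^{M_s}$. Thus step $s+1$ covers $z$ with probability at most

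$$\sum_j p_j2^j\,\mathbb E[2^{-M_s}]\le(h+1)\,\mathbb E[2^{-M_s}].$$

For $j<h$ we have $\Pr(M_s=j)\le(1-2^{-j-1})^s$, and so

$$\sum_{s<q}\mathbb E[2^{-M_s}]\le\sum_{j<h}2^{-j}2^{j+1}+q2^{-h}=2h+1.$$

The expected number of steps covering $z$ is therefore at most $\mu=(h+1)(2h+1)$, from any start. By Markov's inequality and the strong Markov property, this number reaches $2\mu i$ with probability at most $2^{-i}$. Take $i=h+3$, and sum over $z$. $\square$

The next lemma says that a schedule fixed in advance rarely finds the walker, even if extra steps are inserted adaptively.

**Lemma 4** *Fix a finite sequence of time slots, of which $T'$ are labeled by tables. In each slot the walker takes at most one step, and whether it does is determined by the past. Each step uses fresh randomness. Suppose that there are at most $q$ steps in all, and that a step in a labeled slot must start at the table on the label. Then the expected number of steps in labeled slots is at most $\sqrt{2T'}$.*

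Proof: The transition matrix $W$ is irreducible, and is a convex combination of orthogonal projections. Thus both $W$ and $I-W$ are positive semidefinite. Let $G$ be the pseudoinverse of $I-W$, and $u$ the uniform distribution. For a distribution $p$, define

$$\Phi(p)=\langle p-u,\,G(p-u)\rangle\ge0.$$

Let $p$ be the distribution of the position before a slot. Let $m(v)$ be the probability that the walker is at $v$ and steps in this slot. Then $0\le m\le p$, and the next distribution is $p'=p-(I-W)m$. Hence

$$\Phi(p')-\Phi(p)=-2\langle p-u,m\rangle+\langle m,(I-W)m\rangle\le-\|m\|_2^2+\frac2q\|m\|_1.$$

Initially $\Phi=0$, and the sum of $\|m\|_1$ over all slots is at most $q$. The sum of $\|m\|_2^2$ is therefore at most 2. In a labeled slot $\|m\|_1=\|m\|_2$, so the Cauchy–Schwarz inequality finishes the proof. $\square$

### 5.3 KEEPING THE INPUT UNDETERMINED

Our adversary maintains a nonempty set $\mathcal X$ of inputs, initially all of them, which is a product of one set per player. The messages sent so far are constant on $\mathcal X$. So are certain bits, which are declared *frozen*. In this subsection probabilities refer to the uniform distribution on $\mathcal X$.

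Let $\eta=1/(64b)$. For every set $S$ of unfrozen bits of one player and every pattern $\alpha$, we maintain

$$\Pr(x_S=\alpha)\le2^{-(1-\eta)|S|}.\qquad(2)$$

Whenever (2) fails, we *restore* it by restricting to the offending pattern, freezing $S$, and repeating as necessary.

A cell is *clean* if none of its bits is frozen, and *dirty* otherwise. By (2) and independence between players, each of the $4B$ values of a clean cell has probability at most $2^{-b}\cdot65/64$. Call a value *likely* if its probability is at least $2^{-b-1}$. The fraction $\varphi$ of unlikely values satisfies $1\le\varphi/2+(1-\varphi)65/64$, so $\varphi\le1/33$. Thus fewer than $B/8$ values are unlikely.

The adversary has two actions, each followed by restoration:

- *Fix a message*, choosing its more frequent value.
- *Write* a likely value into a clean cell, by restricting to that value and freezing the cell's bits.

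An action affects only the speaker, or only the owners of the cell's bits. It therefore dirties at most $bP$ cells.

Let $D$ be the number of unfrozen bits minus $\log|\mathcal X|$. Initially $D=0$, and always $D\ge0$. Before restoration, an action raises $D$ by at most 1. Freezing $S$ during restoration lowers $D$ by at least $\eta|S|$. Consequently,

$$\text{after }A\text{ actions, at most }A/\eta+bA=65bA\text{ bits are frozen.}\qquad(3)$$

### 5.4 THE ADVERSARY

A message *touches* a cell if its speaker owns a bit of the cell. For each table, divide the sequence of messages greedily into maximal intervals, called *windows*, each with at most $B/4$ touches of cells of that table.

A message touches at most $P$ cells altogether. So every window but the last of its table has more than $B/8$ touches, and there are at most $8TP/B$ boundaries between windows, over all tables. *Mark* every $R$th boundary of each table. Since $\omega\le2qR/\lambda^4$, the number of marks is, by (1),

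$$T'\le\frac{8TP}{BR}\le\frac{24\omega qb}{R}\le\frac{q^2}{200}.\qquad(4)$$

The adversary ensures that on all inputs in $\mathcal X$ the chase reaches the same *current cell*, which is clean. She makes a *move* by writing a push or a jump into this cell. She chooses the operation, which determines the destination table. In a move made just before message $\tau$, she then draws the address uniformly from those for which:

(a) the value to be written is likely;

(b) the destination cell is clean;

(c) the destination cell shares no owner with the current cell;

(d) the destination cell is not touched in its table's window containing $\tau$.

By (c), the new current cell is still clean after restoration. A *transfer* to a table consists of $h$ pushes spelling its number, followed by a jump. A *refresh* is a single push. A table is *dead* if more than $B/8$ of its cells are dirty.

The adversary makes the token follow the walker. For $\tau=1,\dots,T$ she plays the following round, giving up if the walker takes its $q$th step.

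1. For each marked boundary immediately before message $\tau$, in a fixed order: if the walker is at the table of that boundary, it takes a step.
2. While the walker is at a dead table, it takes a step.
3. If $\tau=1$, or if the walker has stepped in this round, transfer to the walker's table. Otherwise, refresh if a window of the current table begins at $\tau$.
4. Fix message $\tau$.

Proof of Theorem 2: We check that the moves are possible, that the adversary usually finishes, and that the process network can execute her chase.

*The moves are possible.* After item 2 the walker's table is not dead. That table is the destination of the jump or refresh in this round, and of the pushes of a transfer in the next round. These occur within $2h+3$ actions, which dirty at most $(2h+3)bP\le B/8$ cells. The initial pushes go to table 0, which starts clean. Thus (b) never excludes more than $B/4$ addresses.

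Conditions (a), (c) and (d) exclude at most $B/8$, $bP\le B/8$ and $B/4$ addresses, respectively. At least $B/4$ remain. By (d) and item 3, message $\tau$ does not touch the current cell, which therefore stays clean.

*The adversary usually finishes.* There are at most $q$ transfers. Each is followed by at most $R-1$ refreshes, since a marked boundary of the current table causes another transfer. So there are at most $T+q(R+h)=O(qB/\lambda^6)$ actions. By (3), only $O(q/\lambda^5)$ tables ever die. If the event of Lemma 3 holds, fewer than $q/2$ steps are taken in item 2.

Give each round one labeled slot per marked boundary, followed by $q$ unlabeled slots. By Lemma 4 and (4), the expected number of steps in item 1 is at most $q/10$. This number reaches $q/2$ with probability at most $1/5$. Hence, with probability at least $1-1/8-1/5$, the event of Lemma 3 holds and the adversary does not give up.

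*The network can execute the chase.* Assume the event just described. Except in the first transfer, each port met by a transfer belongs to a table covered by a step of that round. The token thus meets each port, and enters each table, $O(\lambda^4)$ times. Each table is read $O(\lambda^4(R+h))\le rQ$ times, so its readers suffice.

Now consider a butterfly process $(J,\pi)$ at level $j$, without conditioning on that event. The readers in $J$ are responsible for $2^jQ$ specified positions in the sequence of cells chosen in their table. Apart from the starting cell, each choice has prefix $\pi$ with probability at most $4\cdot2^{-j}$, given the past. The probability that at least $24Q$ of these choices have the prefix is at most

$$\binom{2^jQ}{24Q}(4\cdot2^{-j})^{24Q}\le2^{-24Q}.$$

There are at most $N(\lambda+1)$ such processes. So, with positive probability, the adversary finishes and every process, including every cell, handles only $O(\lambda^6)$ items. This is within its budget, with room for the final read and the trip to port 0.

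Fix such an outcome. The current cell is clean and has fewer than $B/8$ unlikely values. Hence $\mathcal X$ contains an input on which this cell halts with answer 0, and one on which it halts with answer 1. By Lemma 2, $f$ differs on these inputs. Yet all messages agree on them, a contradiction. $\square$

**Corollary 1** *There is a constant $c$ such that, for $\lambda^c\le k\le N$, the maximum of $\kappa(K)$ over deterministic BKBs with at most $N$ nodes and clique size at most $k$ lies between $\sqrt{kN}/\lambda^c$ and $O(\lambda\sqrt{kN})$.*

Proof: Apply Lemma 1 to the interaction graph, with all vertices marked and $P=\lceil\sqrt{kN}\rceil$. Deleting the vertices that occur in several parts shows that the integrity is $O(\sqrt{kN})$. Theorem 1 gives the upper bound.

The process graph of Section 4.2 has clique size $O(r\lambda)$. To see this, give each table a bag holding its butterfly, its port and the next port, and attach the bank paths. Replacing each process in a bag by its own I-nodes and those of its neighbors gives a decomposition of the interaction graph. So, for some constant $a$, $K(q,r,\beta)$ has clique size at most $r\lambda^a$ and at most $qB\lambda^a$ nodes.

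Obtain $r$ from $k/\lambda^a$, and $q=\beta$ from $\sqrt{N/k}$, by rounding down to powers of two. The size and clique size are then at most $N$ and $k$, while $B=qr\ge\sqrt{kN}/(4\lambda^a)$. Apply Theorem 2. $\square$

## 6 LAYOUTS ON ARBITRARY GRAPHS

The hard BKB needs only a thin connection between its tables. This lets us fit it into any connected graph of bounded degree and large integrity. Write $\partial(U,U')$ for the number of edges between $U$ and $U'$. We use the following theorem of Leighton and Rao [15]:

> If a graph on $a$ vertices satisfies $\partial(U,\bar U)\ge\phi|U||\bar U|$ for all $U$, then $\Omega(\phi/\log a)$ units of flow can be sent simultaneously between every pair of vertices, with at most one unit on each edge.

**Theorem 3** *There is a constant $c$ with the following property. Fix $\Delta$, and let $\Gamma$ be a connected graph of maximum degree at most $\Delta$ on $N$ vertices, with $N$ sufficiently large.*

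1. *Every deterministic BKB $K$ laid out on $\Gamma$ with load $\ell$ has $\kappa(K)=O(\ell\,\iota(\Gamma)\log(\ell N))$.*
2. *Some deterministic BKB $K$ laid out on $\Gamma$ with load at most $\lambda^c$ has $\kappa(K)\ge\iota(\Gamma)/\lambda^{13}$.*

Proof: Let $Z$ attain $\iota(\Gamma)$. Delete the I-nodes placed on $Z$ or on its neighbors. Two remaining I-nodes that are adjacent in the interaction graph lie in the same component of $\Gamma-Z$. The interaction graph thus has integrity at most $(\Delta+1)\ell\,\iota(\Gamma)$, and Theorem 1 proves part 1.

For part 2 we may assume $\iota(\Gamma)>\lambda^{13}$. Put $t=\lfloor\iota(\Gamma)/2\rfloor$, and call a vertex set *large* if it has at least $t$ vertices. A partition of $\Gamma$ with no large piece cuts at least $t$ edges. Otherwise, deleting one end of each cut edge would contradict the definition of $\iota(\Gamma)$.

*Finding expanding pieces.* Let $\psi_j=2^j/N$. Start with one piece, and run stages $j=0,1,\dots$, ending with the first stage in which $\psi_j>\Delta$. In stage $j$, keep splitting a large piece $A$ whenever it has a subset $U$ with

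$$0<|U|\le|A|/2\quad\text{and}\quad\partial(U,A\setminus U)<\psi_j|U|.$$

Stage 0 does nothing, since $\Gamma$ is connected. The last stage leaves no large piece.

Let $n_j$ be the total size of the large pieces after stage $j$. Charge each cut to its smaller side. A vertex is charged at most $\lambda$ times, so stage $j+1$ cuts at most $2\psi_jn_j\lambda$ edges. There are $O(\lambda)$ stages. Hence some stage $j$, with $\psi=\psi_j\le\Delta$, satisfies

$$\psi n_j=\Omega(t/\lambda^2).$$

We use the large pieces after this stage. Each has edge expansion at least $\psi$, and so is connected.

*Placing the cells and the spine.* Let $B$ be the largest power of two not exceeding $t$. Round $\max(1,1/\psi)$ up to a power of two, and let $\beta$ be the smaller of this number and $B$. Put $r=B/\beta$.

List each large piece in depth-first order of a spanning tree. Divide the list into tables of $B$ consecutive vertices, discarding the remainder, and divide each table into banks of $\beta$ consecutive vertices. Keep $q$ tables, where $q$ is the largest available power of two. Then $qB\ge n_j/4$ and $\beta\le2\Delta/\psi$, so

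$$\min(B,qr)=\Omega(t/\lambda^2).\qquad(5)$$

Place one cell on each vertex of each table. Join consecutive cells of a bank along the depth-first tour. Place one process of each butterfly level at the first vertex of each bank, and place the port with the first reader. Number the tables by the order of their ports in a depth-first tour of a spanning tree of $\Gamma$, and route the spine along this tour. So far, each edge is used at most four times.

*Routing within the tables.* The links of the butterflies and the reader paths remain, with $O(\lambda)$ of them at each bank. If $r=1$, they need no routing. Otherwise $\beta\psi\ge1$.

Apply the Leighton–Rao theorem to a piece $A$ of size $a$, with $\phi=\psi/a$. It gives a distribution on simple paths for each pair of vertices. The path for a uniformly random pair uses any given edge with probability $O(\lambda/(\psi a))$.

For each link between two banks, independently choose a random vertex in each bank and, following Valiant [16], a random intermediate vertex of $A$. Route the link along the first bank to its chosen vertex, by two random flow paths through the intermediate vertex, and then along the second bank.

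The portions along banks use each edge $O(\lambda)$ times. Since the banks are disjoint, the expected number of flow paths on an edge is at most

$$O(\lambda)\cdot\frac a\beta\cdot O\!\left(\frac{\lambda}{\psi a}\right)=O(\lambda^2).$$

Each link contributes at most two flow paths. By a Chernoff bound, some choice uses every edge $O(\lambda^2)$ times.

Finally, carry each channel variable of Lemma 2 along its route by a chain of copies. This leaves $f$ unchanged, and gives a layout on $\Gamma$ with load $\mathrm{poly}(\lambda)$. By Theorem 2 and (5), $\kappa=\Omega(t/\lambda^{12})$, which proves part 2. $\square$

For example, deleting $z\ge1$ vertices from $\Gamma$ leaves at most $\Delta z$ components, so $\iota(\Gamma)=\Omega(\sqrt N)$. At this load, then, no connected topology of bounded degree avoids cliques of nearly $\sqrt N$ variables in the worst case.

## 7 CONCLUSION

The cliques of a Bayes network laid out on a graph are controlled by the treewidth of that graph. When cyclic rules are allowed and must then be removed, integrity takes the place of treewidth. Theorem 1 attains this bound, and no translation improves on it by more than polylogarithmic factors in the worst case. This gives a precise form to the concern about clustering raised in [1].

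The lower bounds concern exact simulation without additional evidence. They do not limit algorithms that work on the cyclic graph itself, cost-sharing among them, or encodings by constraints such as [4]. We have not optimized the powers of the logarithm, and we leave open whether the same bounds hold for simulations with a small constant error.
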